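\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ov}{\mathcal{O}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the horizon needed in the reverse-martingale characterization of exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random sequence is exchangeable exactly when its empirical distributions form a reverse martingale. We study what remains when the martingale identity at time $n$ is conditioned only on the next $r(n)$ empirical distributions, with $n+r(n)$ nondecreasing. No finite $r$ forces exchangeability. For nondecreasing $r$, the strong law behind de Finetti's theorem holds for all such sequences and all bounded test functions if and only if $\sum_n 1/(n\sqrt{r(n)})<\infty$. Thus $(\log n)^{2+\varepsilon}$ steps suffice and $(\log n)^2$ steps do not. In the divergent case a binary sequence can agree with P\'olya's urn on every window while its frequencies are dense in $[0,1]$. In the convergent case we find the order of the worst $L^2$ error and, under regularity assumptions on $r$, its exact constant. The central limit theorem holds for all such sequences if and only if $r(n)/n\to\infty$.
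\end{abstract}

\section{Introduction}

Exchangeability is a symmetry of a whole sequence, but its best known consequence concerns only the empirical distributions: they converge, and the law of their limit is the mixing measure in de Finetti's theorem. The usual proof passes through a reverse martingale; see \cite{Aldous}. This martingale property turns out to be equivalent to exchangeability. We ask how far it can be weakened before the equivalence, and then the convergence, is lost.

Let $\xi=(\xi_n)_{n\ge1}$ be an infinite random sequence in a standard Borel space $(S,\mathcal S)$. Write $\eta_n=n^{-1}\sum_{i\le n}\delta_{\xi_i}$ and $\eta_nf=\int f\,d\eta_n$. Test functions $f:S\to\mathbb R$ are always bounded and measurable. The following result was stated by Kallenberg \cite[Theorem 2.4]{Kallenberg}, and its first complete proof is due to Bladt and Shaiderman \cite{BS}.

\begin{theorem}[\cite{Kallenberg,BS}]\label{BSthm}
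The sequence $\xi$ is exchangeable if and only if $E(\eta_nf\mid\eta_{n+1},\eta_{n+2},\dots)=\eta_{n+1}f$ for all $n$ and $f$.
\end{theorem}

Every identity in this criterion involves the entire future. We limit the conditioning to a finite stretch.

\begin{definition}[Horizon]
A \emph{horizon} is a nondecreasing map $h:\N\to\N$ with $r(n):=h(n)-n\ge1$ for all $n$. We call $\xi$ an \emph{$h$-sequence} if, for every $f$,
\begin{equation}\label{hRM}
E(\eta_nf\mid\eta_{n+1},\dots,\eta_{h(n)})=\eta_{n+1}f,\qquad n\ge1.
\end{equation}
\end{definition}

The argument of \cite{BS} has a local form: an $h$-sequence looks exactly exchangeable on each \emph{window} $\{n,\dots,h(n)\}$.

\begin{proposition}\label{companion}
The sequence $\xi$ is an $h$-sequence if and only if there is an exchangeable sequence $\xi'$ whose empirical distributions satisfy
\[
(\eta_n,\dots,\eta_{h(n)})\stackrel d=(\eta'_n,\dots,\eta'_{h(n)}),\qquad n\ge1.
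\]
The law of $\xi'$ is unique.
\end{proposition}

We call $\xi'$ the \emph{companion} of $\xi$. We denote its de Finetti measure by $\nu$ and put $\sigma_f^2=\int(\kappa f^2-(\kappa f)^2)\,\nu(d\kappa)$. For binary sequences we write $Y_n=\xi_1+\dots+\xi_n$. \emph{P\'olya's urn} is the exchangeable binary sequence whose de Finetti measure is uniform on $[0,1]$. An \emph{$h$-P\'olya sequence} is a binary $h$-sequence with this companion. For it, and for $f(x)=x$, we have $\sigma_f^2=1/6$.

To state the main result, define
\[
n_0=1,\qquad n_{k+1}=h(n_k),\qquad \lambda_k=\frac{\sqrt{n_{k+1}-n_k}}{n_{k+1}}.
\]

\begin{theorem}\label{main}
Let $h$ be a horizon.
\begin{enumerate}
\item[(i)] If $\sum_k\lambda_k<\infty$, then every $h$-sequence admits a random probability measure $\eta_\infty$, with law $\nu$, such that $\eta_nf\to\eta_\infty f$ a.s.\ and in $L^2$ for each $f$.
\item[(ii)] If $\sum_k\lambda_k=\infty$, there are times $N_1<N_2<\cdots$ with the following property. Any sequence $(U_j)$ of uniform variables on $[0,1]$, whatever its joint law, can be coupled with an $h$-P\'olya sequence so that $Y_{N_j}/N_j-U_j\to0$ a.s.
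\item[(iii)] If $r$ is nondecreasing, then $\sum_k\lambda_k<\infty$ if and only if $\sum_n 1/(n\sqrt{r(n)})<\infty$.
\end{enumerate}
\end{theorem}

Take the $U_j$ independent in (ii). Then $Y_n/n$ does not converge in probability, and almost surely every point of $[0,1]$ is one of its limit points. For $r(n)=\lceil\log^\beta(n+1)\rceil$ this can happen exactly when $\beta\le2$.

In the convergent case the horizon also determines the worst rate. Put
\[
D(n)=n^{-1/2}+\sum_{k:\,n_k\ge n}\lambda_k,\qquad T(n)=\sum_{m\ge n}\frac1{m\sqrt{r(m)}}.
\]

\begin{theorem}\label{rate}
Assume $\sum_k\lambda_k<\infty$, and write $e_n(f)=\|\eta_nf-\eta_\infty f\|_2$.
\begin{enumerate}
\item[(i)] Every $h$-sequence satisfies $e_n(f)\le5\sigma_fD(n)$. There are $c=c(h)>0$ and an $h$-P\'olya sequence with $e_n(f)\ge cD(n)$ for all $n$, where $f(x)=x$.
\item[(ii)] Assume in addition that $r$ is nondecreasing, $r(n)/n\to0$ and $r(h(n))/r(n)\to1$. Then every $h$-sequence satisfies $\limsup_n e_n(f)/T(n)\le\sigma_f$. For each $\varepsilon>0$ there is an $h$-P\'olya sequence with $\liminf_n e_n(f)/T(n)\ge(1-\varepsilon)\sigma_f$, where $f(x)=x$.
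\end{enumerate}
\end{theorem}

For example, if $r(n)=\lceil n^\alpha\rceil$ with $0<\alpha<1$, the sharp asymptotic bound is $(2\sigma_f/\alpha)n^{-\alpha/2}$. The central limit theorem requires a much longer horizon, and exchangeability cannot be recovered at all.

\begin{theorem}\label{clt}
Let $h$ be a horizon.
\begin{enumerate}
\item[(i)] If $h(n)/n\to\infty$, then for every $h$-sequence and every $f$ the law of $\sqrt n(\eta_nf-\eta_\infty f)$ converges to $\int N(0,\kappa f^2-(\kappa f)^2)\,\nu(d\kappa)$.
\item[(ii)] Otherwise there is an $h$-P\'olya sequence for which $Y_n/n$ converges a.s.\ but the conclusion of (i) fails for $f(x)=x$.
\item[(iii)] There is a binary $h$-sequence whose companion is fair coin tossing and whose law is singular to every exchangeable law.
\end{enumerate}
\end{theorem}

The upper bounds are short. Between $n_k$ and $n_{k+1}$ the empirical mean moves by about $\lambda_k$, and we add these movements by the triangle inequality. For a true reverse martingale they would be orthogonal. The main work is to show that they can be aligned while every window, including those that straddle two blocks, keeps its exact law.

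Section \ref{binary} contains the binary constructions, which give all the negative statements. Section \ref{general}, which does not depend on it, proves Proposition \ref{companion} and the positive statements. Section \ref{persp} discusses related work.

\section{Binary Case and Imitations of P\'olya's Urn}\label{binary}

Let $Q$ be the law of P\'olya's urn and $\F_n=\sigma(\xi_1,\dots,\xi_n)$. Under $Q$ the variable $\Theta=\lim Y_n/n$ is uniform, and given $\Theta$ the $\xi_i$ are iid Bernoulli$(\Theta)$. Moreover $Y$ is a Markov chain, $Y_n$ is uniform on $\{0,\dots,n\}$, and the law of $\Theta$ given $\F_n$ depends only on $Y_n$. We write $b_{n,t}(\theta)=\binom nt\theta^t(1-\theta)^{n-t}$, and $Y_I=(Y_n)_{n\in I}$ for $I\subset\N$.

\subsection{Moving the Frequency}

Our sequences carry a hidden label $U$, a random element of a standard Borel space. Given the label the frequency drifts, but the drift disappears from every window when the label is averaged out. The first lemma is the standard gluing of consistent marginals; see \cite{Vorobev}.

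\begin{lemma}\label{glue}
Let $I_0,I_1,\dots$ be finite intervals in $\N$ with nondecreasing endpoints. Assume that $1\in I_0$, that consecutive intervals intersect, and that every window lies in some $I_k$. Let $H_k^u\ge0$ be functions of $Y_{I_k}$, measurable in $u$, with $E_QH^u_k=1$ and
\[
E_Q(H_k^u\mid Y_{I_k\cap I_{k+1}})=E_Q(H_{k+1}^u\mid Y_{I_k\cap I_{k+1}}),\qquad \int H_k^u\,P(U\in du)=1.
\]
Then $U$ can be coupled with an $h$-P\'olya sequence so that, given $U=u$, each $Y_{I_k}$ has density $H_k^u$ relative to its law under $Q$.
\end{lemma}

\begin{proof}
Given $U=u$, sample $Y_{I_0}$ from $H_0^u\,dQ$. Inductively, sample $Y_{I_{k+1}\setminus I_k}$ from its conditional law under $H_{k+1}^u\,dQ$ given $Y_{I_k\cap I_{k+1}}$. By the first identity every $Y_{I_k}$ has the stated conditional law. In particular $Y$ is the sequence of partial sums of a binary sequence. By the second identity the unconditional law of $Y_{I_k}$ is its law under $Q$.
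\end{proof}

The next lemma produces a perturbation that is invisible at the end of a block and has a prescribed effect at its beginning. Its uniform size is the source of the numbers $\lambda_k$.

\begin{lemma}\label{transport}
Let $1\le a<N$ and $d=N-a$. For each bounded measurable $\varphi$ on $[0,1]$ with $\int_0^1\varphi=0$ there is a function $\gamma$ of $(Y_a,Y_N)$ such that
\[
E_Q(\gamma\mid Y_N)=0,\qquad E_Q(\gamma\mid Y_a)=E_Q(\varphi(\Theta)\mid Y_a),\qquad |\gamma|\le\frac{17N}{\sqrt d}\sup|\varphi|.
\]
It depends linearly on the finite vector $\psi(t)=E_Q(\varphi(\Theta)\mid Y_N=t)$, $0\le t\le N$.
\end{lemma}

\begin{proof}
The construction will be linear, so we may assume $|\varphi|\le1$. It suffices to find $g=g(Y_a,Y_N)$ with
\begin{equation}\label{gprop}
E_Q(g\mid Y_a)=0,\qquad E_Q(g\mid Y_N)=\psi(Y_N),\qquad |g|\le16N/\sqrt d,
\end{equation}
and to take $\gamma=\psi(Y_N)-g$. Put $F(t)=\sum_{j\le t}\psi(j)$. Since $Y_N$ is uniform, $F(-1)=F(N)=0$, and hence $|F(t)|\le\min(t+1,N-t)$. For $0\le s\le a$ let
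\[
q_t(s)=Q(Y_a=s\mid Y_N=t),\qquad p_t(s)=Q(Y_a=s\mid Y_{N-1}=t).
\]
With $x=t/N$ and $y=(t-s)/d$, the hypergeometric formula gives
\begin{equation}\label{hyp}
p_t(s)=\frac{1-y}{1-x}\,q_t(s)\quad(t<N),\qquad p_{t-1}(s)=\frac yx\,q_t(s)\quad(t>0).
\end{equation}

For $0\le t<N$ define
\[
\chi_t(s)=\Big(1-\frac{|s-at/N|}{3\sqrt d}\Big)_+,\qquad Z_t=\sum_sp_t(s)\chi_t(s),\qquad w_t=\chi_t/Z_t.
\]
The law $p_t$ has variance at most $d/4$ and mean within $1$ of $at/N$. Thus $Z_t\ge1-(1+\sqrt d/2)/(3\sqrt d)\ge1/2$. Clearly $|\chi_t-\chi_{t-1}|\le1/(3\sqrt d)$. By turning a uniformly chosen zero into a one, we can couple $p_{t-1}$ and $p_t$ so that $s$ increases by $0$ or $1$. Then $s-at/N$ changes by at most $1$, so $|Z_t-Z_{t-1}|\le1/(3\sqrt d)$ as well. Since $|s-at/N|=d|y-x|$, we obtain
\begin{equation}\label{wprop}
0\le w_t\le2,\qquad |w_t-w_{t-1}|\le\frac2{\sqrt d},\qquad w_t(s)=0\ \text{ if }\ |y-x|\ge\frac3{\sqrt d}.
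\end{equation}

Let $J_t(s)=F(t)p_t(s)w_t(s)$ for $0\le t<N$, and $J_{-1}=J_N=0$. Define $g$ by
\[
q_t(s)g(s,t)=J_t(s)-J_{t-1}(s).
\]
By \eqref{hyp}, the right side vanishes when $q_t(s)=0$. Its sum over $t$ is $0$, and its sum over $s$ is $F(t)-F(t-1)=\psi(t)$. As $Q(Y_a=s,Y_N=t)=q_t(s)/(N+1)$, the two identities in \eqref{gprop} follow.

It remains to bound $g$. For $t\in\{0,N\}$ only one value of $s$ is possible, so $g=\psi(t)$. For $0<t<N$ put $\alpha=F(t)/(1-x)$ and $\beta=F(t-1)/x$. Both have absolute value at most $N$, and $\alpha(1-x)-\beta x=\psi(t)$. By \eqref{hyp},
\[
g=\alpha(1-y)w_t-\beta yw_{t-1}=\big[\psi(t)-(\alpha+\beta)(y-x)\big]w_t+\beta y(w_t-w_{t-1}).
\]
Now $0\le y\le1$ and \eqref{wprop} give $|g|\le2(1+6N/\sqrt d)+2N/\sqrt d\le16N/\sqrt d$.
\end{proof}

\begin{proposition}\label{steer}
Let $\rho_k(u,\theta)$, $k\ge0$, be bounded nonnegative measurable functions. Assume that $\int_0^1\rho_k(u,\theta)\,d\theta=1$ for all $u$, that $E\rho_k(U,\theta)=1$ for all $\theta$, and that
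\begin{equation}\label{slow}
34\sup|\rho_{k+1}-\rho_k|\le\lambda_k\min(\inf\rho_{k+1},\inf\rho_{k+2}),\qquad k\ge0.
\end{equation}
Then $U$ can be coupled with an $h$-P\'olya sequence so that, for all $k$ and $t$,
\[
P(Y_{n_k}=t\mid U)=\int_0^1b_{n_k,t}(\theta)\rho_k(U,\theta)\,d\theta.
\]
\end{proposition}

\begin{proof}
Fix $u$ and omit it from the notation. Let $\gamma_k$ be given by Lemma \ref{transport} with $a=n_k$, $N=n_{k+1}$ and $\varphi=\rho_{k+1}-\rho_k$. Put
\[
G_k=E_Q(\rho_{k+1}(\Theta)\mid Y_{n_{k+1}})-\gamma_k,\qquad
H_k=E_Q(\rho_{k+2}(\Theta)\mid Y_{n_{k+2}})-\gamma_k-\gamma_{k+1}.
\]
By \eqref{slow}, both $|\gamma_k|$ and $|\gamma_{k+1}|$ are at most $\frac12\inf\rho_{k+2}$, so $H_k\ge0$. Write $V_k=Y_{[n_k,n_{k+1}]}$. The Markov property and the two identities of Lemma \ref{transport} give
\[
E_Q(H_k\mid V_k)=G_k,\qquad E_Q(H_k\mid V_{k+1})=G_{k+1},\qquad E_Q(G_k\mid Y_{n_k})=E_Q(\rho_k(\Theta)\mid Y_{n_k}).
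\]
Thus the $H_k$ are consistent probability densities on the intervals $I_k=[n_k,n_{k+2}]$, with the required marginals. By linearity the average of $\gamma_k$ over $U$ is $0$, so that of $H_k$ is $1$. If $n_k\le n\le n_{k+1}$, then $h(n)\le n_{k+2}$. Hence Lemma \ref{glue} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $U=(U_j)_{j\ge1}$. Put $\tau_0=1$, and for $j\ge1$ let
\[
\tau_j(u,\theta)=2^{-j}+(2^j-1)\,\mathbf 1\{u_j\text{ and }\theta\text{ lie in the same dyadic interval of length }2^{-j}\}.
\]
Here the dyadic intervals are taken to partition $[0,1]$. These functions satisfy both normalizations in Proposition \ref{steer}, and $2^{-j}\le\tau_j\le2^j$.

Choose $0=k_0<k_1<\cdots$ so that $\Lambda_j:=\sum_{k_{j-1}\le k<k_j}\lambda_k\ge68\cdot4^j$, and set
\[
\rho_k=\tau_{j-1}+\frac{\tau_j-\tau_{j-1}}{\Lambda_j}\sum_{k_{j-1}\le i<k}\lambda_i,\qquad k_{j-1}\le k\le k_j.
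\]
For $k_{j-1}\le k<k_j$ we have $|\rho_{k+1}-\rho_k|\le2^j\lambda_k/\Lambda_j$ and $\rho_{k+1},\rho_{k+2}\ge2^{-j-1}$. So \eqref{slow} holds.

Put $N_j=n_{k_j}$. Since $\lambda_k\le1$, we have $N_j\ge k_j\ge4^j$. Given $U$, the law of $Y_{N_j}$ is a mixture of Binomial$(N_j,\theta)$ laws, and the mixing density $\tau_j(U,\cdot)$ gives mass at least $1-2^{-j}$ to $\{|\theta-U_j|\le2^{-j}\}$. By Chebyshev's inequality,
\[
P\big(|Y_{N_j}/N_j-U_j|>2^{-j}+2^{-j/2}\big)\le2\cdot2^{-j}.
\]
The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{rate}(i)]
Let $U$ be a fair sign, $c_0=(68+2\sum_k\lambda_k)^{-1}$ and $a_k=c_0\sum_{i<k}\lambda_i\le1/2$. The functions $\rho_k=1+a_ku(2\theta-1)$ satisfy the assumptions of Proposition \ref{steer}. The resulting sequence has $E(UY_{n_k}/n_k)=a_k/6$, and $\Theta=\lim Y_n/n$ exists by Theorem \ref{main}(i). Therefore
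\[
E|\Theta-Y_{n_k}/n_k|\ge\frac{c_0}6\sum_{i\ge k}\lambda_i.
\]
Given $n$, let $k$ be the least index with $n_k\ge n$. Then $n_k\le h(n)$, so $E|Y_n/n-Y_{n_k}/n_k|\le n^{-1/2}$, as under $Q$.

Now mix this law with $Q$ in equal proportions. The laws of the windows do not change, and the mixture satisfies
\[
e_n(f)\ge\frac{c_0}{12}\sum_{i:\,n_i\ge n}\lambda_i-\frac1{2\sqrt n},\qquad e_n(f)\ge\frac1{\sqrt{12n}}.
\]
Together these bounds give $e_n(f)\ge cD(n)$.
\end{proof}

\subsection{The Exact Constant}

To avoid the loss of a constant factor, we let the label almost determine the normalized sum over every window. The resulting densities are only approximately consistent, and we correct them by an integration by parts.

\begin{proof}[Proof of the lower bound in Theorem \ref{rate}(ii)]
The assumptions and Theorem \ref{main}(iii) give $T(n)\to0$ and $r(n)\to\infty$. We consider only large $n$. Fix a small $\delta>0$ and put $v(\theta)=\sqrt{\theta(1-\theta)}$.

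\medskip\noindent\emph{Step 1: approximate densities.}
Let $Z$ be standard normal. Take a finite smooth partition of unity $(\pi_u)$ on $\mathbb R$, with each $\pi_u$ nonzero and each $\pi_u'$ compactly supported. Define the law of $U$ by $P(U=u\mid Z)=\pi_u(Z)$, and put
\[
G_u=\frac{\pi_u}{E\pi_u(Z)},\qquad \mu_u=E(Z\mid U=u)=EG_u'(Z).
\]
Then $EG_u(Z)=1$ for every $u$, $EG_U(z)=1$ for every $z$, and $E\mu_U=0$. We take the partition so fine that $E\mu_U^2\ge1-\delta$. We also choose a smooth $\zeta$, compactly supported in $(0,1)$, with $0\le\zeta\le1-\delta$ and $\int_0^1\zeta v^2\ge(1-2\delta)/6$.

Fix $u$ and write $G=G_u$. Let $\beta_r$ denote a Binomial$(r,\theta)$ variable, and define
\[
z_r(\theta,k)=\frac{k-r\theta}{v(\theta)\sqrt r},\qquad
a_r(\theta,k)=\zeta(\theta)\big[G(z_r(\theta,k))-EG(z_r(\theta,\beta_r))\big].
\]
Put $A_n=a_{r(n)}(\Theta,Y_{h(n)}-Y_n)$. Then $E_Q(A_n\mid\Theta)=0$. By the central limit theorem, which is uniform on the support of $\zeta$, we have $1+A_n\ge\delta/2$ for large $n$.

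\medskip\noindent\emph{Step 2: the discrepancy on an overlap.}
Let $\W_n=\sigma(Y_n,\dots,Y_{h(n)})$ and $\Ov_n=\sigma(Y_n,\dots,Y_{h(n-1)})$. Write $r=r(n-1)$ and $K=Y_{h(n-1)}-Y_n$, so that $A_{n-1}=a_r(\Theta,K+\xi_n)$. With $\nabla a_r(\theta,k)=a_r(\theta,k+1)-a_r(\theta,k)$, define
\begin{gather*}
\bar A_n=E_Q(A_{n-1}\mid\Theta,K),\qquad \hat A_n=E_Q(A_n\mid\Theta,K),\\
R_n=\frac1n\Big[\partial_\theta(v^2\nabla a_r)+(k-(r-1)\theta)\nabla a_r\Big]_{(\theta,k)=(\Theta,K)},\qquad \Delta_n=\hat A_n-\bar A_n+R_n.
\end{gather*}
We have $A_{n-1}-\bar A_n=(\xi_n-\Theta)\nabla a_r(\Theta,K)$ and $E_Q(\xi_n\mid\Theta,\Ov_n)=Y_n/n$. On an atom of $\Ov_n$ with $Y_n=t$ and $K=k$, the density of $\Theta$ is proportional to $b_{n,t}(\theta)\theta^k(1-\theta)^{r-1-k}$. Since $(t/n-\theta)b_{n,t}=v^2b_{n,t}'/n$, integration by parts gives $E_Q(A_{n-1}-\bar A_n\mid\Ov_n)=-E_Q(R_n\mid\Ov_n)$. Also $E_Q(A_n\mid\Ov_n)=E_Q(\hat A_n\mid\Ov_n)$. Hence
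\begin{equation}\label{discrep}
E_Q(A_n-A_{n-1}\mid\Ov_n)=E_Q(\Delta_n\mid\Ov_n).
\end{equation}
The variables $\bar A_n$ and $\hat A_n$ have mean zero given $\Theta$. Differentiating the binomial weights therefore gives
\begin{equation}\label{flux}
E_Q(\Delta_n\mid\Theta)=\frac1nJ_r'(\Theta),\qquad\text{where } J_r(\theta)=v^2(\theta)\,E\nabla a_r(\theta,\beta_{r-1}).
\end{equation}

\medskip\noindent\emph{Step 3: estimates.}
We claim that, with constants depending only on $G$ and $\zeta$,
\begin{equation}\label{est}
|\Delta_n|\le\frac Cn+C\,\frac{r(n)-r(n-1)}{r(n-1)},\qquad |J_r'|\le\frac C{\sqrt r},\qquad \sqrt r\,J_r\to\mu_u\zeta v\ \text{ uniformly}.
\end{equation}
Only $\theta$ in the support of $\zeta$ matters, and there $v$ is bounded away from $0$. We use
\[
\nabla a_r(\theta,k)=\frac{\zeta}{v\sqrt r}\int_0^1G'(z_r(\theta,k+x))\,dx,\qquad \partial_\theta z_r=-\frac{\sqrt r}v-z_r\frac{v'}v.
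\]
As $G'$ has compact support, $|\nabla a_r|\le C/\sqrt r$ and $|\partial_\theta\nabla a_r|\le C$, and $\nabla a_r$ vanishes unless $|k-r\theta|\le C\sqrt r$. Thus $|R_n|\le C/n$.

Next, $z_{r+1}(\theta,k+\beta_1)$ is the sum of $\sqrt{r/(r+1)}\,z_r(\theta,k)$ and a centered variable bounded by $C/\sqrt r$. Since $zG'(z)$ and $G''$ are bounded, Taylor's formula gives $|Ea_{r+1}(\theta,k+\beta_1)-a_r(\theta,k)|\le C/r$. Applying this $r(n)-r(n-1)$ times bounds $\hat A_n-\bar A_n$ and proves the first claim.

The third claim follows from the formula for $\nabla a_r$ and the central limit theorem. For the second, fix $x\in[0,1]$ and let $z=z_r(\theta,\beta_{r-1}+x)$ and $z^\circ=z_r(\theta,\beta_{r-2}+x)$, coupled so that $|z-z^\circ|\le C/\sqrt r$. Then
\[
\frac d{d\theta}EG'(z)=-E\Big[G''(z)\Big(\frac{\sqrt r}v+z\frac{v'}v\Big)\Big]+(r-1)E\Big[G'\Big(z^\circ+\frac1{v\sqrt r}\Big)-G'(z^\circ)\Big].
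\]
The first term is $-(\sqrt r/v)EG''(z^\circ)+O(1)$ and the second is $(\sqrt r/v)EG''(z^\circ)+O(1)$. So the derivative is bounded, which proves the second claim.

\medskip\noindent\emph{Step 4: exact densities.}
Define
\[
H_n=1+E_Q(A_n\mid\W_n)+\sum_{m>n}E_Q(\Delta_m\mid\W_n).
\]
For $m\ge h(n)$, the variable $\Delta_m$ is conditionally independent of $\W_n$ given $\Theta$. By \eqref{flux} and \eqref{est}, the series converges uniformly and its absolute value is at most
\[
C\Big(\frac{r(n)}n+\frac{r(h(n))-r(n)}{r(n)}+T(n)\Big)\longrightarrow0.
\]
So there is $n_*$ such that $H_n\ge0$ for all $n\ge n_*$ and all $u$. By \eqref{discrep}, $E_Q(H_{n-1}\mid\Ov_n)=E_Q(H_n\mid\Ov_n)$. Furthermore
\[
E_Q(H_n\mid Y_n)=E_Q(\rho_n(\Theta)\mid Y_n),\qquad\text{where }\rho_n=1+\sum_{m>n}\frac{J'_{r(m-1)}}m,
\]
and in particular $E_QH_n=1$. The average of $a_r$ over $U$ is $0$, so that of $H_n$ is $1$. We apply Lemma \ref{glue} to the intervals $[1,h(n_*)]$ and $[n,h(n)]$, $n>n_*$, with the densities $H_n$, $n\ge n_*$. This gives an $h$-P\'olya sequence.

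\medskip\noindent\emph{Step 5: the error.}
For this sequence let $\Theta=\lim Y_n/n$. Since $\rho_n\to1$ uniformly for each $u$, the limit $\Theta$ is uniform and independent of $U$. Let $\Psi(\theta)=\int_0^\theta v$, and let $\Psi_n$ be its $n$th Bernstein polynomial. As $\Psi$ is $C^1$, we have $\Psi_n'\to v$ uniformly. Integration by parts and \eqref{est} yield
\[
E(\Psi(Y_n/n)\mid U=u)=\int_0^1\rho_n\Psi_n=\int_0^1\Psi_n-\Big(\mu_u\int_0^1\zeta v^2+o(1)\Big)T(n).
\]
Because $E\mu_U=0$, it follows that
\[
E\big[\mu_U(\Psi(\Theta)-\Psi(Y_n/n))\big]=\Big(E\mu_U^2\int_0^1\zeta v^2+o(1)\Big)T(n).
\]
By the mean value theorem, the Cauchy--Schwarz inequality and bounded convergence, the left side is at most $(\|\mu_Uv(\Theta)\|_2+o(1))\,e_n(f)$. Here $\|\mu_Uv(\Theta)\|_2^2=E\mu_U^2/6$. Hence
\[
\liminf_n\frac{e_n(f)}{T(n)}\ge\sqrt{6E\mu_U^2}\int_0^1\zeta v^2\ge\frac{(1-2\delta)\sqrt{1-\delta}}{\sqrt6}.
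\]
Choosing $\delta$ small completes the proof.
\end{proof}

\subsection{Correlations Beyond the Horizon}

The remaining examples correlate the order of two adjacent blocks with an event that no window can see together with them.

Let $Q'$ be any exchangeable law on $\{0,1\}^\N$. Choose positive integers with $h(m_i+2d_i)=b_i<M_i\le m_{i+1}$, and put
\[
\Gamma_i=2Y_{m_i+d_i}-Y_{m_i}-Y_{m_i+2d_i}.
\]
Let $B_i$ be a function of $(Y_{b_i},Y_{M_i})$ with $|B_i|\le1$ and $E_{Q'}(B_i\mid\F_{b_i})=0$, and set $L_i=1+B_i\sgn\Gamma_i$. The products $L_1\cdots L_i$ form a nonnegative $Q'$-martingale of mean one. So there is a law $P$ with these densities on the $\sigma$-fields $\F_{M_i}$.

\begin{lemma}\label{swap}
Under $P$, the coordinates form an $h$-sequence with companion $Q'$. Moreover, if $I$ is the complement in $\N$ of $\bigcup_{j\ne i}(m_j,m_j+2d_j)$, then the law of $Y_I$ under $P$ has density $L_i$ relative to its law under $Q'$.
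\end{lemma}

\begin{proof}
Interchange the blocks $(m_j,m_j+d_j]$ and $(m_j+d_j,m_j+2d_j]$. This preserves $Q'$ and changes the sign of $\Gamma_j$. It fixes every $Y_n$ with $n\notin(m_j,m_j+2d_j)$, hence every $B_i$ and every other $\Gamma_i$. So $L_j$ can be dropped from $E_{Q'}(VL_1\cdots L_l)$ whenever $V$ is a function of finitely many such $Y_n$. This proves the second assertion.

Now let $V$ be a function of $Y_n,\dots,Y_{h(n)}$. We first drop the factors with $m_j+2d_j\le n$. Each remaining factor has $b_j\ge h(n)$. These are removed one at a time, starting from the last, by conditioning on $\F_{b_j}$. Thus $E_PV=E_{Q'}V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}(iii)]
Let $Q'$ be fair coin tossing, $d_i=1$, $M_i=b_i+1$ and $B_i=2\xi_{M_i}-1$. Under $P$, the triple $(\xi_{m_i+1},\xi_{m_i+2},\xi_{M_i})$ is a.s.\ never $(1,0,0)$. Also $Y_n/n\to1/2$ a.s., because each $Y_n$ is Binomial$(n,1/2)$. By de Finetti's theorem, every exchangeable law gives probability zero to the intersection of these two events.
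\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}(ii)]
Since $h$ is nondecreasing and $\liminf h(n)/n<\infty$, there is $C_0$ such that $b:=h(3m)\le C_0m$ for infinitely many $m$. Consider such an $m$, with $d=m$ and $Q'=Q$, and omit the index $i$. Let $\theta_b$ be the median of $\Theta$ given $\F_b$, and put
\[
B=E_Q(\sgn(\Theta-\theta_b)\mid\F_M).
\]
This is an admissible choice of $B$. Write
\[
X=\sqrt{2m}\Big(\frac{Y_{2m}}{2m}-\Theta\Big)=\frac{\Gamma+V}{\sqrt{8m}},\qquad V=Y_m+Y_{3m}-4m\Theta.
\]
We have $E_QX^2=1/6$. The block interchange and $E_Q(B\mid\F_b)=0$ give
\[
E_Q(X^2L)=\frac16+\frac{E_Q(B|\Gamma|V)}{4m}=\frac16-E_Q(B|\Gamma|\Theta).
\]
As $M\to\infty$, the last expectation tends to $E_Q(|\Gamma|\,|\Theta-\theta_b|)$.

On the event $\{1/4\le Y_b/b\le3/4\}$, Stirling's formula bounds the conditional density of $\Theta$ given $\F_b$ by $C\sqrt b$. On this event, therefore, $E_Q(|\Theta-\theta_b|\mid\F_b)\ge1/(4C\sqrt b)$. The central limit theorem and the law of large numbers, applied given $\Theta$, show that $E_Q(|\Gamma|;\,1/4\le Y_b/b\le3/4)\ge c\sqrt m$ for large $m$. Since $b\le C_0m$, we can choose $m_i$ and $M_i$ inductively so that the corresponding variables satisfy $E_Q(X_i^2L_i)\le1/6-c'$, with $c'>0$ fixed.

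Take $\limsup_iY_{M_i}/M_i$ as the version of $\Theta$. By Lemma \ref{swap}, the law of $(Y_n,\Theta)$ under $P$ is at most twice its law under $Q$, for every $n$. Hoeffding's inequality and the Borel--Cantelli lemma give $Y_n/n\to\Theta$ $P$-a.s. The same lemma gives $E_PX_i^2\le1/6-c'$. The limit law in Theorem \ref{clt}(i) has second moment $1/6$, so by Fatou's lemma the $X_i$ cannot converge to it in distribution.
\end{proof}

\section{General Case}\label{general}

The following proof localizes the reverse Markov chain argument of \cite[Section 2]{BS}.

\begin{proof}[Proof of Proposition \ref{companion}]
Condition \eqref{hRM} depends only on the laws of the windows. So sufficiency follows from Theorem \ref{BSthm} and the tower property.

Conversely, assume \eqref{hRM}. As $\delta_{\xi_{n+1}}=(n+1)\eta_{n+1}-n\eta_n$, the conditional law of $\xi_{n+1}$ given $\eta_{n+1},\dots,\eta_{h(n)}$ is $\eta_{n+1}$. Hence the conditional law of $\eta_n$ is $K_n(\eta_{n+1},\cdot)$, where the kernel $K_n$ deletes one of the $n+1$ points uniformly at random. For $n\le j<h(n)$ we have $h(j)\ge h(n)$. It follows that $(\eta_{h(n)},\dots,\eta_n)$ is a Markov chain with kernels $K_j$.

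Let $P_n$ be the law of a uniformly random permutation of $(\xi_1,\dots,\xi_n)$. It is the only exchangeable law on $S^n$ whose empirical distribution has the law of $\eta_n$. Since $K_n$ carries the law of $\eta_{n+1}$ to that of $\eta_n$, the $P_n$ are consistent. They define an exchangeable sequence $\xi'$, unique in law, with $\eta'_n\stackrel d=\eta_n$ for all $n$. Its windows are Markov chains with the same kernels and the same initial laws.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and of the upper bounds in Theorem \ref{rate}]
Computing with the companion, which is conditionally iid, we get
\begin{equation}\label{L2}
\|\eta_nf-\eta_mf\|_2=\sigma_f\Big(\frac1n-\frac1m\Big)^{1/2},\qquad n\le m\le h(n).
\end{equation}
Put $\ell_k=(1/n_k-1/n_{k+1})^{1/2}$. If $n_{k+1}\le2n_k$, then $\ell_k\le\sqrt2\lambda_k$. For the other indices we use $\ell_k\le n_k^{-1/2}$, noting that $n_k$ at least doubles from one such index to the next. This gives
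\begin{equation}\label{ell}
n^{-1/2}+\sum_{k:\,n_k\ge n}\ell_k\le5D(n).
\end{equation}

On $[n_k,n_{k+1}]$ the sequence $\eta_nf$ is a reverse martingale. By Doob's inequality,
\[
\Big\|\max_{n_k\le n\le n_{k+1}}|\eta_nf-\eta_{n_{k+1}}f|\Big\|_2\le2\sigma_f\ell_k.
\]
These bounds are summable, so $\eta_nf$ converges a.s.\ and in $L^2$ to a limit $L(f)$.

Give $S$ a compact metric topology generating $\mathcal S$. Using a countable dense subset of $C(S)$, we see that $\eta_n$ a.s.\ converges weakly to some $\eta_\infty$. Its law is $\nu$, because $\eta_n\stackrel d=\eta_n'$. The linear maps $f\mapsto L(f)$ and $f\mapsto\eta_\infty f$ agree on $C(S)$, and both have $L^1$ norm at most $E|f(\xi_1)|$ at $f$. By density they agree for every test function. This proves Theorem \ref{main}(i).

The first $n_k\ge n$ is at most $h(n)$. So \eqref{L2} and \eqref{ell} give $e_n(f)\le5\sigma_fD(n)$. Similarly, with $m_0=n$ and $m_{j+1}=h(m_j)$,
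\begin{equation}\label{chain}
e_n(f)\le\sigma_f\sum_{j\ge0}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)^{1/2}.
\end{equation}
Under the assumptions of Theorem \ref{rate}(ii), the $j$th summand equals $(1+o(1))\sum_{m_j\le m<m_{j+1}}1/(m\sqrt{r(m)})$ as $n\to\infty$, uniformly in $j$. Thus $e_n(f)\le(1+o(1))\sigma_fT(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $r_k=r(n_k)$ and $s_k=\sum_{n_k\le n<n_{k+1}}1/(n\sqrt{r(n)})$. Since $\log x\le(x-1)/\sqrt x$ for $x\ge1$,
\[
s_k\le\frac{2\log(n_{k+1}/n_k)}{\sqrt{r_k}}\le2\ell_k.
\]
By \eqref{ell}, $\sum\lambda_k<\infty$ implies $\sum s_k<\infty$.

Conversely, $s_k\ge r_k/(n_{k+1}\sqrt{r_{k+1}})\ge\lambda_k/\sqrt2$ whenever $r_{k+1}\le2r_k$. Along the remaining indices $r_k$ at least doubles each time, and $\lambda_k\le r_k^{-1/2}$. So these indices contribute a finite amount to $\sum\lambda_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}(i)]
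The $n_k$ eventually grow at least geometrically, so $\sum\lambda_k<\infty$. Starting \eqref{chain} at $h(n)$ gives $e_{h(n)}(f)=O(h(n)^{-1/2})=o(n^{-1/2})$. Hence $\sqrt n(\eta_nf-\eta_\infty f)$ and $\sqrt n(\eta_nf-\eta_{h(n)}f)$ differ by $o(1)$ in $L^2$. The same holds for the companion. The second variable has the same law for both sequences, so the claim follows from the conditional central limit theorem for the companion.
\end{proof}

\section{Exchangeability, Local Marginals and Martingales}\label{persp}

The closest earlier work is \cite{BS}. That paper proposes a different weakening, two-coloring exchangeability, which Tripathi \cite{Tripathi} showed to be strictly weaker than exchangeability for finite sequences. For binary sequences the two notions coincide, whereas shortening the horizon already matters for two letters. We know of no earlier study of condition \eqref{hRM} with a general horizon. Its case $h(n)=n+1$ says that the latest observation is a uniform pick from the unordered sample, which is the property behind the validity of a single conformal prediction \cite{SV}.

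For predictive distributions, the forward martingale condition gives limit theorems without exchangeability \cite{BPR}, and approximate versions of it are studied in \cite{BC}. Our relaxation differs in that the identities remain exact and only the conditioning is reduced.

Processes that imitate some marginals of a given process have a long history. F\"ollmer, Wu and Yor \cite{FWY} constructed non-Brownian processes with Brownian marginals up to any fixed order; Lemma \ref{swap} is a change of measure in the same spirit. See \cite{BLPS} for martingales with Brownian one-dimensional marginals. Pitman \cite{Pitman} showed that the one-dimensional marginals of a martingale need not determine whether it converges. In Theorem \ref{main} entire overlapping windows are prescribed, and we obtain the exact length at which they force convergence. The picture behind Proposition \ref{steer}, of labelled populations that move while their total density stays uniform, is that of Brenier's generalized incompressible flows \cite{Brenier}.

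Finally, our criteria concern the worst case over all companions. A particular companion may need less. If it is iid, for instance, Hoeffding's inequality and the Borel--Cantelli lemma give the strong law for every horizon. We have not determined the criterion for each fixed de Finetti measure, and we have not treated unbounded test functions or horizons that are not monotone.

\end{document}
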